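# Minimum-Time Scheduling in Wireless Networks with a Logarithmic Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $N$ wireless links must deliver given backlogs over one channel as quickly as possible. He, Angelakis, Ephremides and Yuan solved this problem in time $N^{O(K)}$ when the links form $K$ clusters with cardinality-based rates. We remove $K$ from the exponent of $N$ in two settings. For arbitrary monotone rates determined by the numbers of active links in the clusters, and $0<\varepsilon\le 1/20$, we find a schedule within a factor $1+\varepsilon$ of optimal in $(7/\varepsilon)^K$ times polynomial time. For one base station with Shannon rates, where the received powers of different clusters are at least a factor $1+\eta$ apart, we find the optimum to any precision of $b$ bits in $O(1/\eta)^{5K}$ times a polynomial in $b$ and the input size. For fixed $\varepsilon$ or $\eta$, polynomial time thus extends from constant $K$ to $K=O(\log N)$. Exponential dependence on $K$ is necessary in both settings: in the first for rates given by an oracle, and in the second under the Exponential Time Hypothesis.

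## I. Introduction

Links that transmit together slow each other down. A minimum-time schedule must therefore choose both the sets of links to activate and the time given to each set. The choice is simpler if the links form clusters and interference depends only on how many links of each cluster are active. The standard example is a base station whose users lie on $K$ concentric rings, each ring being one cluster.

He, Angelakis, Ephremides and Yuan [1, Theorem 1] proved that such networks can be scheduled optimally in polynomial time, provided that $K$ is constant. Their linear program (LP) has size $O(N^K)$, and they estimate its solution time as $O(N^{3.5K})$. A finer description of a network needs more clusters, and each added cluster multiplies this bound by a power of $N$. We study when that factor can be made independent of $N$.

### A. Related Work

Angelakis et al. [2] showed that the Minimum-Time Scheduling Problem (MTSP) is NP-hard for general gain matrices, and solved the one-cluster case. The closest work to ours is [1]. Besides the theorem above, it gives a column generation method that examines every vector of cluster cardinalities and sorts the dual prices within each cluster. We keep the sorting step and replace the exhaustive search.

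For geometric networks with variable rates, approximation algorithms were given by Kesselheim [3] and by Halldórsson and Tonoyan [4]. They need no clusters, but their approximation factors grow with the size or the diversity of the network.

Several of our tools are classical. The passage from pricing to scheduling uses the ellipsoid method [5], in the approximate form studied by Jansen [6]. Section III combines the guessing of rounded profits, as used by Chekuri and Khanna [7], with a monotone iteration of the kind used for power control by Yates [8]. Section IV clears a denominator as in fractional programming [9], and isolates nearly tied items as in the core method for knapsack problems [10].

### B. Contributions and Organization

Section II gives the model. It is broader than that of [1], since links of one cluster may have different rates.

Section III treats arbitrary monotone rates. For cluster sizes $n_1,\dots,n_K$ and $0\le\varepsilon\le1/20$, Theorem 1 gives a $(1+\varepsilon)$-optimal schedule in $\prod_j\min\{n_j+1,7/\varepsilon\}$ times polynomial time. The case $\varepsilon=0$ contains the theorem of [1]. Theorem 2 gives a query lower bound that matches up to a factor $2^{O(K)}$ and a polynomial. In particular, solving the problem to arbitrary precision with $K$ out of the exponent requires more information about the rates.

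Section IV shows that the Shannon formula supplies this information in the ring network. If the received powers of the rings are separated by a fixed factor, Theorem 3 computes the optimum to any precision in $2^{O(K)}$ times polynomial time. Section V proves a matching conditional lower bound, and Section VI concludes.

## II. System Model

### A. The Minimum-Time Scheduling Problem

Let $\mathcal N$ be the set of $N$ links, and let link $i$ have demand $d_i\ge0$. A *group* is a nonempty set $c\subseteq\mathcal N$. While $c$ is active, link $i$ has rate $r_{ic}\ge0$, with $r_{ic}=0$ for $i\notin c$. A link that is active alone has positive rate. As in [1], rates are *monotone*: $r_{ic}\ge r_{ic'}$ whenever $i\in c\subseteq c'$. The MTSP is

$$
T^*=\min\Big\{\sum_c t_c:\ \sum_c r_{ic}t_c\ge d_i\ \ (i\in\mathcal N),\ \ t\ge0\Big\}. \tag{1}
$$

By monotonicity, a link can be switched off once its queue is empty. Hence (1) is equivalent to the version with equality constraints.

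For prices $\pi\ge0$, put

$$
F(c)=\sum_{i\in c}\pi_i r_{ic},\qquad F(\emptyset)=0,\qquad F^*=\max_c F(c).
$$

The dual of (1) maximizes $d\cdot\pi$ subject to $\pi\ge0$ and $F^*\le1$. Maximizing $F$ is the *pricing problem*. Throughout, $L$ bounds the encoding length of each rational number in the problem data. The following reduction is known [5], [6]. We recall its proof, which does not use monotonicity.

**Lemma 1.** *Let the rates, the demands and $\alpha\ge1$ be rational. Suppose a routine returns, for any rational $\pi\ge0$, a group with $F(c)\ge F^*/\alpha$. Then a schedule of length at most $\alpha T^*$ can be found with $\mathrm{poly}(N,L)$ calls, on prices of polynomial length, and $\mathrm{poly}(N,L)$ further time.*

*Proof.* For a trial value $T$, apply the ellipsoid feasibility algorithm for rational polyhedra [5, Ch. 6] to the dual constraints together with $d\cdot\pi\ge T$. Check this inequality, nonnegativity and the single-link constraints directly. Use the routine to look for other violated constraints.

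If no violation is found at some $\pi$, then $\pi/\alpha$ is dual feasible, so $T\le\alpha T^*$. The same bound holds if the algorithm returns a feasible point. Otherwise, the polynomially many constraints generated are already infeasible. Then (1), restricted to those groups and the single links, has value less than $T$.

The number $\alpha T^*$ and all restricted optima are rationals of polynomial length. Polynomially many bisection steps on $T$ therefore give a restricted LP of value at most $\alpha T^*$, which we solve. ∎

### B. Multi-Cluster Rates

The links are partitioned into given clusters $\mathcal N_1,\dots,\mathcal N_K$ of sizes $n_j\ge1$. The *profile* of $c$ is $g(c)=(|c\cap\mathcal N_j|)_{j=1}^K$. Profiles are compared coordinatewise. We speak of *multi-cluster rates* if

$$
r_{ic}=\rho_i(g(c))\qquad(i\in c)
$$

for nonincreasing functions $\rho_i$. An oracle returns the rational values $\rho_i(g)$ for a requested profile $g$.

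The multi-cluster cardinality-based rates (MCCR) of [1] are the case in which all links of a cluster share one function $\rho_i$. Our definition also covers the downlink of $K$ base stations, each using a fixed power per active link, with users at arbitrary positions. There the links of one base station form a cluster, whereas an MCCR description may need $N$ clusters.

### C. The Ring Network

In the *ring network*, all links share one receiver with noise power $\sigma>0$. A link $i\in\mathcal N_j$ is received with power $p_i=P_j$, where $0<P_1<\dots<P_K$. These numbers are rational. Interference is treated as noise, so that

$$
r_{ic}=\ln\Big(1+\frac{p_i}{s(c)-p_i}\Big)=-\ln\Big(1-\frac{p_i}{s(c)}\Big),
\qquad s(c)=\sigma+\sum_{l\in c}p_l. \tag{2}
$$

This is the example network of [1], with the rate function used in its simulations. For $0<\eta\le1$, the network is *$\eta$-separated* if $P_{j+1}\ge(1+\eta)P_j$ for all $j<K$.

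## III. Complexity for General Multi-Cluster Rates

We first bound the cost of each level of accuracy. We read $1/0$ as $\infty$.

**Theorem 1.** *For monotone multi-cluster rates and rational $0\le\varepsilon\le1/20$, a schedule of length at most $(1+\varepsilon)T^*$ can be computed deterministically in time*

$$
\prod_{j=1}^K\min\{n_j+1,\ 7/\varepsilon\}\cdot\mathrm{poly}(N,L).
$$

*Proof.* By Lemma 1, it suffices to solve the pricing problem within a factor $1+\varepsilon$. We may assume $\pi\ne0$.

Let $V_j(g)$ be the sum of the $g_j$ largest numbers $\pi_i\rho_i(g)$ with $i\in\mathcal N_j$, and let $V_j(g)=0$ if $g_j=0$. The best group of profile $g$ is found by sorting and has value $\sum_jV_j(g)$. Monotonicity gives

$$
g\le g'\ \text{ and }\ g_j=g'_j\quad\Longrightarrow\quad V_j(g)\ge V_j(g'). \tag{3}
$$

Let $g^*$ be an optimal profile, let $J=\{j:n_j+1>7/\varepsilon\}$, and put $k=|J|$. We enumerate the coordinates of $g^*$ outside $J$. If $J$ is empty, this solves the pricing problem exactly. Otherwise, consider the branch in which these coordinates are correct.

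For the clusters in $J$, we guess the values $V_j(g^*)$ approximately and recover suitable cardinalities from them. Given targets $(x_j)_{j\in J}$, run the following procedure.

> Start with $g_j=0$ for all $j\in J$. While some $j\in J$ has $V_j(g)<x_j$, increase that $g_j$ by one. Abandon the run if $g_j$ would exceed $n_j$.

A run makes at most $N$ increments. Suppose that $x_j\le V_j(g^*)$ for all $j\in J$. We claim that $g\le g^*$ throughout the run. Indeed, if $g\le g^*$ and $g_j=g_j^*$, then (3) gives $V_j(g)\ge x_j$, so coordinate $j$ is not increased. The run therefore ends with a profile that meets every target.

It remains to choose the targets. Put $F_0=\max_i\pi_ir_{i\{i\}}$, so that $F_0\le F^*\le NF_0$. One of the numbers $Z=2^aF_0$, with integer $0\le a\le\log_2N$, satisfies $Z\le F^*<2Z$. For each of these numbers, set

$$
q=\lceil1/\varepsilon\rceil,\qquad u=\frac{Z}{(q+1)k}.
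$$

Try all targets $x=uy$, where $y$ is a nonnegative integer vector with $\sum_{j\in J}y_j\le2(q+1)k$. The number of such vectors is

$$
\binom{(2q+3)k}{k}\le\big(e(2q+3)\big)^k\le(7/\varepsilon)^k.
$$

For the correct $Z$, they include $y_j=\lfloor V_j(g^*)/u\rfloor$. The corresponding run returns some $g\le g^*$. Relative to $g^*$, it loses at most $u$ in each cluster of $J$, and by (3) it loses nothing in the other clusters. Hence

$$
\sum_jV_j(g)\ge F^*-ku\ge\frac{q}{q+1}F^*\ge\frac{F^*}{1+\varepsilon}.
$$

Returning the best group found proves the theorem. ∎

**Remark 1.** At $\varepsilon=0$, the algorithm is the pricing rule of [1] combined with the ellipsoid method. The gain for $\varepsilon>0$ comes from rounding the values $V_j$. Rounding the cardinalities to powers of $1+\varepsilon$ instead would leave about $(\varepsilon^{-1}\log N)^K$ profiles, which is superpolynomial for $K=\Theta(\log N)$.

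The bound is nearly optimal for every choice of cluster sizes, even within the model of [1]. Define

$$
Q_\varepsilon=\prod_{j=1}^K\min\{n_j+1,\ 1/\varepsilon\}.
$$

An algorithm *touches* a profile if it queries that profile or uses it in its output.

**Theorem 2.** *Fix $n_1,\dots,n_K$ and rational $0\le\varepsilon\le1/20$. Suppose a possibly randomized oracle algorithm touches at most $\Lambda$ profiles and, on every MCCR instance with these cluster sizes, returns a $(1+\varepsilon)$-optimal schedule with probability at least $1/2$. Then*

$$
\Lambda\ge\tfrac14\max\{2^{K/5},\ 35^{-K}Q_\varepsilon\}.
$$

*Proof.* If $\varepsilon=0$, replace it by $1/(20N)$, which does not change $Q_\varepsilon$. Put $\ell(g)=\sum_jg_j/n_j$. In the *base instance*, each link of cluster $j$ has demand $1/n_j$ and, when active, rate $1/(n_j\ell(g))$. The total demand is $K$, and every group has sum-rate one.

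For a profile $y$ with $\ell(y)\ge K/2$, define an instance $I_y$ by replacing $\ell(g)$ in the rates with

$$
\ell_y(g)=\begin{cases}\min\{\ell(g),\,(1-2\varepsilon)\ell(y)\},&g\le y,\\ \ell(g),&\text{otherwise.}\end{cases}
$$

The function $\ell_y$ is nondecreasing, so $I_y$ has monotone rates. In $I_y$, one group of profile $y$ empties all of its queues in time $(1-2\varepsilon)\ell(y)$. Serving the other links alone takes at most $K-\ell(y)$. Thus $T^*\le(1-\varepsilon)K$, and a $(1+\varepsilon)$-optimal schedule is shorter than $K$. It must use a profile at which $I_y$ differs from the base instance. Every such profile $g$ satisfies

$$
g\le y,\qquad \ell(y)-\ell(g)<2\varepsilon K. \tag{4}
$$

Let $m_j=\min\{n_j,\lfloor1/(20\varepsilon)\rfloor\}$ and $Q'=\prod_j(m_j+1)$. Let $Y$ consist of the profiles

$$
y_j=\lceil k_jn_j/m_j\rceil,\qquad k_j\in\{0,\dots,m_j\},\qquad \sum_jk_j/m_j\ge K/2.
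$$

These profiles are distinct and have $\ell(y)\ge K/2$. The symmetry $k_j\mapsto m_j-k_j$ shows that $|Y|\ge Q'/2$.

Fix $g$, and let $k_j^0$ be the least index with $\lceil k_j^0n_j/m_j\rceil\ge g_j$. Consecutive values of $y_j$ differ by at least $\lfloor n_j/m_j\rfloor\ge n_j/(2m_j)\ge10\varepsilon n_j$. Hence (4) implies that the integers $k_j-k_j^0$ are nonnegative and have sum at most $K/5$. The number of such integer vectors is at most

$$
6^{K/5}\Big(\sum_{a\ge0}6^{-a}\Big)^K<2^{4K/5}.
$$

So each profile distinguishes fewer than $2^{4K/5}$ of the instances $I_y$, $y\in Y$, from the base instance.

Now fix the random bits and run the algorithm on the base instance. If no touched profile distinguishes $I_y$, then the run on $I_y$ is identical and fails. Averaging over the random bits gives $\Lambda\,2^{4K/5}\ge|Y|/2\ge Q'/4$. Finally, $Q'\ge\max\{2^K,20^{-K}Q_\varepsilon\}$ and $20\cdot2^{4/5}<35$. ∎

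**Remark 2.** Theorem 2 implies $(4\Lambda)^{27}\ge Q_\varepsilon$. The product in Theorem 1 is at most $7^KQ_\varepsilon\le Q_\varepsilon^4$. For fixed $\varepsilon$, the oracle problem is therefore polynomial if and only if $Q_\varepsilon=N^{O(1)}$. When $\varepsilon>0$, this condition is exactly $K=O(\log N)$.

## IV. Optimality Conditions and Solution of the Ring Network

The instances in Theorem 2 hide one favourable profile in a large table. The rates (2) are far more constrained, and comparing an optimal group with its neighbours almost determines its profile. Since these rates are irrational, we state the result with a precision of $b$ bits.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\eta$-separated ring network, all rational demands and every integer $b\ge1$, a feasible schedule of length at most $(1+2^{-b})T^*$ can be computed deterministically in time*

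$$
(C/\eta)^{5K}\cdot\mathrm{poly}(N,L,b).
$$

*Proof.* Given prices $\pi\ge0$, $\pi\neq0$, we construct within the stated time a list of groups that contains an exact maximizer of $F$.

Sort each cluster by decreasing price, and identify a profile $g$ with the group formed by the first $g_j$ links of each cluster $j$. Some such group $c^*$, of profile $g^*$, is optimal. Put

$$
s=s(c^*),\qquad s_0=s-\max_{i\in c^*}p_i>0.
$$

We use the parameters

$$
\xi=\eta/C_0,\qquad D=\lceil600/\eta^2\rceil,\qquad M=\lceil3D/\xi\rceil,
$$

where $C_0$ is a sufficiently large absolute constant. The constants implied by $O(\cdot)$ in Steps 1 and 2 are absolute and do not depend on $C_0$.

Call cluster $j$ *light* if $P_j\le s_0/M$, and *heavy* otherwise. Since $(g_j^*-1)P_j<s_0$, a heavy cluster has $g_j^*\le M$.

*Step 1: Two real numbers determine a window for every light cluster.* Define

$$
\psi(x)=\frac{-\ln(1-x)}{x}=1+\frac x2+\frac{x^2}3+\cdots,\qquad f_i(y)=\pi_ip_i\,\psi(p_i/y)\quad(y>p_i).
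$$

Differentiation gives

$$
f_i'(y)=-\pi_i\sum_{k\ge2}\frac{k-1}{k}\Big(\frac{p_i}{y}\Big)^k,\qquad
f_i''(y)=\frac{\pi_ip_i^2}{y(y-p_i)^2}. \tag{5}
$$

For every $c\subseteq\mathcal N$, optimality of $c^*$ says that

$$
G(c):=s(c)\big(F(c)-F^*\big)=\sum_{i\in c}f_i(s(c))-F^*s(c)\le0.
$$

Let $U(y)=\sum_{i\in c^*}f_i(y)$ and $\lambda=F^*-U'(s)$. By (5), $U$ is convex and $\lambda\ge F^*>0$.

Suppose $c$ differs from $c^*$ in a set $X$ of links from light clusters, with $\sum_{i\in X}p_i\le\xi s_0$. Put $\chi_i=1$ for added links and $\chi_i=-1$ for removed links, and let $\delta=\sum_{i\in X}\chi_ip_i$. Since $U(s)=F^*s$,

$$
G(c)=R(\delta)+\sum_{i\in X}\chi_i\big(f_i(s+\delta)-\lambda p_i\big), \tag{6}
$$

where $R(\delta)=U(s+\delta)-U(s)-U'(s)\delta\ge0$.

Apply (6) to a single link $i$ of a light cluster, and write $x=p_i/s\le\xi$. If $i\notin c^*$, we obtain

$$
\lambda\ge\pi_i\,\psi\Big(\frac{x}{1+x}\Big)=\pi_i\Big(1+\frac x2-\frac{x^2}6+O(x^3)\Big).
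$$

If $i\in c^*$, we obtain

$$
\lambda\le\pi_i\,\psi\Big(\frac{x}{1-x}\Big)=\pi_i\Big(1+\frac x2+\frac{5x^2}6+O(x^3)\Big).
$$

For large $C_0$, these imply $\pi_i(1+x/2)\le\lambda(1+x^2)$ and $\pi_i(1+x/2)\ge\lambda(1-x^2)$, respectively. With $x_j=P_j/s$, define

$$
\begin{aligned}
g_j^-&=\big|\{i\in\mathcal N_j:\ \pi_i(1+x_j/2)>\lambda(1+x_j^2)\}\big|,\\
g_j^+&=\big|\{i\in\mathcal N_j:\ \pi_i(1+x_j/2)\ge\lambda(1-x_j^2)\}\big|.
\end{aligned} \tag{7}
$$

For each light cluster, $g_j^*$ lies in the *window* $[g_j^-,g_j^+]$.

All the windows are determined by the signs of $2N$ rational polynomials of degree at most three in the two unknowns $1/s$ and $\lambda$. For a fixed number of variables and bounded degree, all realizable sign vectors can be listed in polynomial time [11]. We can therefore list polynomially many systems of windows, one of which is correct.

*Step 2: Inside the windows, $G$ is close to a quadratic.* Call an integer vector $\Delta$ *admissible* if it is supported on light clusters, $g^*+\Delta$ lies in their windows, and $\sum_j|\Delta_j|P_j\le\xi s_0$. Put

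$$
\mu=\frac{\lambda}{2s^2},\qquad \bar p=\frac{U''(s)}{2\mu}\ge0,\qquad \theta=\frac{\eta}{100},\qquad \delta=\sum_j\Delta_jP_j.
$$

We claim that every admissible $\Delta$ satisfies

$$
\Big|\frac{G(g^*+\Delta)}{\mu}-\bar p\,\delta^2+\delta\sum_j\Delta_jP_j^2\Big|
\le3\sum_j|\Delta_j|P_j^3+\theta\Big(\bar p\,\delta^2+|\delta|\sum_j|\Delta_j|P_j^2\Big). \tag{8}
$$

By (7), each added or removed link satisfies $|\pi_i(1+x/2)-\lambda|\le\lambda x^2$, where $x=p_i/s$. Thus $\pi_i=\lambda(1+O(\xi))$, and

$$
|f_i(s)-\lambda p_i|\le\lambda p_i\big(\tfrac43x^2+O(x^3)\big)\le3\mu p_i^3.
$$

The first formula in (5) gives

$$
f_i(s+\delta)-f_i(s)=-\mu p_i^2\,\delta\,(1+O(\xi)).
$$

Every $i\in c^*$ has $s-p_i\ge s_0$. The second formula in (5) therefore gives $U''(y)=U''(s)(1+O(\xi))$ whenever $|y-s|\le\xi s_0$. Hence

$$
R(\delta)=\mu\bar p\,\delta^2(1+O(\xi)).
$$

Substituting these three estimates into (6) proves (8), for large $C_0$.

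*Step 3: Two clusters cannot both lie too deep in their windows.* For a light cluster, let

$$
m_j=\min\{g_j^*-g_j^-,\ g_j^+-g_j^*\}.
$$

Call the cluster *free* if $m_j\ge D$. We show that any two free clusters $j<k$ satisfy

$$
\bar p\le(1-3\eta/8)P_k\qquad\text{and}\qquad m_jP_j<2DP_k. \tag{9}
$$

Adding $D$ links of cluster $j$ is admissible. From (8) and $G\le0$, we get $(1-\theta)\bar p\le(1+\theta+3/D)P_j$. Consequently

$$
\bar p\le(1+\eta/4)P_j\le\frac{1+\eta/4}{1+\eta}P_k\le(1-3\eta/8)P_k.
$$

Now suppose that $m_jP_j\ge2DP_k$. Since $\eta DP_k/8\ge P_j$, there is a positive integer $a$ such that

$$
E:=aP_j-DP_k\in\big[\eta DP_k/8,\ \eta DP_k/4\big].
$$

Add $D$ links of cluster $k$ and remove $a$ links of cluster $j$. Here $aP_j\le2DP_k$, so $a\le m_j$ and the total power moved is at most $3DP_k\le\xi s_0$. The change is therefore admissible. It has $\delta=-E$. Using $P_k-P_j\ge\eta P_k/2$, we find

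$$
\sum_l\Delta_lP_l^2=DP_k(P_k-P_j)-EP_j\ge\eta DP_k^2/4.
$$

Also $\sum_l|\Delta_l|P_l^2\le3DP_k^2$ and $\sum_l|\Delta_l|P_l^3\le3DP_k^3$. Thus (8) gives

$$
\frac{G(g^*+\Delta)}{\mu}\ge EDP_k^2\Big(\frac\eta4-3\theta\Big)-9DP_k^3
\ge\Big(\frac{\eta^2D}{64}-9\Big)DP_k^3>0.
$$

This contradiction proves (9).

*Step 4: The free coordinates can be recovered one at a time.* For each system of windows, branch on which clusters are heavy, which are light but not free, and which are free. A heavy coordinate has at most $M+1$ possible values. A light coordinate that is not free has at most $2D$. Branch on these values as well. We follow the branch in which all choices are correct.

Let the free clusters be $j_1>j_2>\dots>j_h$. Guess the first and the last free coordinate exactly, in at most $(N+1)^2$ ways. If $h\le2$, this determines $g^*$. Otherwise, for each $1<a<h$, guess an estimate $\hat g_{j_a}$ in the window such that

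$$
|\hat g_{j_a}-g^*_{j_a}|\,P_{j_a}\le\tfrac{\eta}{2}P_{j_{a-1}}. \tag{10}
$$

Few guesses are needed. By (9), $g^*_{j_a}$ is within $2DP_{j_{a-1}}/P_{j_a}$ of one end of its window. Round its distance from that end down to a multiple of $\lfloor\eta P_{j_{a-1}}/(2P_{j_a})\rfloor+1$. The result satisfies (10) and has at most $2(4D/\eta+1)$ possible values.

We correct the estimates in the order $a=2,\dots,h-1$. Suppose the earlier ones are already exact, and write $j=j_a$, $P=P_j$ and $P'=P_{j_{a-1}}$. Keep all other coordinates fixed, and maximize $F$ over the values of $g_j$ that lie in the window and within $\eta P'/(2P)$ of $\hat g_j$. These values include $g_j^*$. We claim that the maximizer is at distance less than $D$ from $g_j^*$.

By (10) and separation, the errors in the later coordinates have total power at most

$$
\frac\eta2\,P\sum_{l\ge0}(1+\eta)^{-l}\le P.
$$

The trial profile with $g_j=g_j^*+u$ is therefore $g^*+\Delta$ with $\sum_l|\Delta_l|P_l\le2P'\le\xi s_0$, and $\Delta$ is admissible. The later clusters have power less than $P$. Hence, for some $\alpha,\beta\in[-1,1]$,

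$$
\delta=(u+\alpha)P,\qquad \sum_l\Delta_lP_l^2=(u+\beta)P^2,\qquad
\sum_l|\Delta_l|P_l^q\le(|u|+1)P^q\quad(q=2,3).
$$

Cluster $j_h$ is free and $j_h<j$, so (9) gives $\nu:=\bar p/P\le1-3\eta/8$. By (8), the number $G(g^*+\Delta)/(\mu P^3)$ differs by at most $3(|u|+1)+2\theta(|u|+1)^2$ from

$$
\nu(u+\alpha)^2-(u+\alpha)(u+\beta)=-(1-\nu)(u+\alpha)^2+(u+\alpha)(\alpha-\beta).
$$

At $u=0$, it is therefore at least $-5$. For $|u|\ge D$, it is at most

$$
-\frac{3\eta}{8}(|u|-1)^2+5(|u|+1)+\frac{\eta}{50}(|u|+1)^2\le-\frac{\eta u^2}{3}+6|u|\le-100.
$$

Every trial group has $s/2\le s(c)\le2s$. So the value of $F$ at $u=0$ exceeds its value at any $|u|\ge D$ by at least

$$
\frac{40\mu P^3}{s}\ge20F^*\Big(\frac{P_1}{s(\mathcal N)}\Big)^3. \tag{11}
$$

This proves the claim. Branch on the $2D-1$ integers at distance less than $D$ from the maximizer. One of them is $g_j^*$, and we proceed to the next coordinate.

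Branches that produce invalid profiles are discarded. Apart from the polynomial factors already counted, each cluster contributes $O(M+D^2/\eta)=O(\eta^{-5})$ choices. The final list contains $g^*$ and has $(C/\eta)^{5K}\mathrm{poly}(N,L)$ entries.

*Step 5: Finite precision.* Put $\zeta=\min\{2^{-b-2},(P_1/s(\mathcal N))^3\}$. Fix a polynomial-time rule that computes rational rates $\tilde r_{ic}$ with $(1-\zeta)r_{ic}\le\tilde r_{ic}\le r_{ic}$. Polynomially many bits suffice, because $r_{ic}\ge P_1/s(\mathcal N)$ for $i\in c$.

Using $\tilde r$ changes each value of $F$ by at most $\zeta F^*$. By (11), Step 4 remains correct when its comparisons use $\tilde r$. The best listed group then solves the pricing problem for $\tilde r$ within a factor $1/(1-\zeta)$. Lemma 1 yields a schedule that is feasible for $\tilde r$, and hence for $r$. Its length is at most $T^*/(1-\zeta)^2\le(1+2^{-b})T^*$. ∎

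**Remark 3.** Separation implies $K\le1+\log_{1+\eta}(P_K/P_1)$. Suppose the rings are at least a fixed number of decibels apart and $P_K/P_1$ is polynomial in $N$. Then Theorem 3 gives polynomial time with no further assumption on $K$. For such networks, the LP of [1] can have $N^{\Theta(\log N)}$ constraints.

## V. Hardness of the Ring Network

The hardness of the single-base-station problem is inferred in [1] from the reduction in [2]. That reduction encodes an arbitrary graph in the gain matrix, which cannot be done in that way with a common receiver. We give a reduction for the ring network itself. It shows that Theorem 3 has the right dependence on $K$, up to the constant in the exponent, under the Exponential Time Hypothesis (ETH).

**Theorem 4.** *Consider computing $T^*$ within a factor $1+2^{-b}$ for $(1/200)$-separated ring networks. This cannot be done in time $\mathrm{poly}(N,L,b)$ unless $\mathrm P=\mathrm{NP}$. It cannot be done in time $2^{o(K)}\mathrm{poly}(N,L,b)$ unless ETH fails.*

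*Proof.* We reduce from Subset Sum, with positive integers $x_1,\dots,x_n$ and target $0\le t\le X:=\sum_jx_j$. Under ETH, this problem has no algorithm running in $2^{o(n)}$ times polynomial time. This follows from sparsification [12] and the standard reduction from 3-SAT, which creates linearly many integers.

*An intermediate problem.* We use the classical Prouhet–Tarry–Escott pair $\{0,4,5\}$, $\{1,2,6\}$, shifted by $100$:

$$
A=\{100,104,105\},\qquad A'=\{101,102,106\}.
$$

These sets have equal sums and equal sums of squares. For $Z\subseteq A\cup A'$, the differences between the sum and the sum of squares of $Z$ and those of $A$ have the form

$$
D_1=100u+v,\qquad D_2=10^4u+200v+w,
$$

with integers $u=|Z|-3$, $|v|\le9$ and $|w|\le41$. Only $A$ and $A'$ have $u=v=0$. For every other $Z$, the integers $D_1$ and $D_2$ are nonzero and have the same sign. In all cases, $|D_1|\le309$ and $|D_2|\le31841$.

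Put $H=1000$ and $\kappa=10^{-6}H^{-n}X^{-2}$. For $j=1,\dots,n$, form a block of six numbers by multiplying $A\cup A'$ by $H^j$. Perturb the numbers $101H^j$ and $102H^j$ by adding, respectively,

$$
e_j=\kappa x_j\Big(102-\frac1{2H^j}\Big),\qquad e_j'=\kappa x_j\Big(\frac1{2H^j}-101\Big).
$$

Replacing the copy of $A$ by that of $A'$ in block $j$ now raises the sum by $\kappa x_j$, and the sum of squares by $\kappa x_j+e_j^2+e_j'^2$. Moreover, $\sum_j(e_j^2+e_j'^2)\le\kappa/2$.

Call the resulting numbers $a_1,\dots,a_{6n}$. Any two differ by a factor of at least $1+1/200$. Let $S$ and $B$ be the sum and the sum of squares of all the copies of $A$, each increased by $\kappa t$. For $z\subseteq\{1,\dots,6n\}$, define

$$
\Pi(z)=\Big(\sum_{i\in z}a_i-S\Big)\Big(\sum_{i\in z}a_i^2-B\Big).
$$

Suppose $z$ selects something other than $A$ or $A'$ in some block, and let $j$ be the largest such index. Before perturbation, this block contributes $H^jD_1$ and $H^{2j}D_2$ to the two factors. Higher blocks contribute zero. Lower blocks contribute less than $H^j/3$ and $H^{2j}/3$ in absolute value. The perturbations and the term $\kappa t$ change each factor by less than one. Hence $\Pi(z)\ge1$.

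Otherwise, let $J$ be the set of blocks in which $z$ selects $A'$, and put $m=\sum_{j\in J}x_j-t$. The first factor equals $\kappa m$, and the second lies in $[\kappa m,\kappa m+\kappa/2]$. Thus $\min_z\Pi(z)=0$ if the Subset Sum instance is solvable, and $\min_z\Pi(z)\ge\kappa^2/2$ if it is not.

*Reduction to pricing.* Take $K=N=6n+1$ links, numbered from $0$, with $\sigma=1$. For a small rational $\tau>0$, set

$$
p_0=\tau^4,\qquad \pi_0=\tau^{-4}\Big(1-\frac{\tau^3SB}{2}\Big),
$$

$$
p_i=\tau a_i,\qquad \pi_i=1-\frac{\tau a_i}{2}+\tau^2\Big(\frac{Sa_i+B}{2}-\frac{a_i^2}{12}\Big)\quad(i\ge1).
$$

In the following expansions, the implied constants are bounded by a fixed polynomial in $S+B+\sum_ia_i$. For a group $c$ with $z=c\setminus\{0\}$, and for $i\in z$,

$$
\pi_i\,\psi\big(p_i/s(c)\big)=1+\frac{\tau^2}{2}\Big(Sa_i+B-a_i\sum_{l\in z}a_l\Big)+O(\tau^3).
$$

Multiply by $p_i$ and sum over $i\in z$. If $0\in c$, adding the contribution of link $0$ gives

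$$
s(c)\big(F(c)-1\big)=-\frac{\tau^3}{2}\Pi(z)+O(\tau^4).
$$

If $0\notin c$, the left side is $-1+O(\tau^3)$. We can therefore choose $\tau$ of polynomial encoding length so that the prices are positive, the network is $(1/200)$-separated, $s(\mathcal N)\le2$, and

$$
F^*\ge1-\tau^3\kappa^2/100\ \text{ in the solvable case},\qquad
F^*\le1-\tau^3\kappa^2/10\ \text{ otherwise}.
$$

*Reduction to scheduling.* For this network, let $\mathcal R=\{d\ge0:T^*(d)\le1\}$. This convex body satisfies $\max_{d\in\mathcal R}\pi\cdot d=F^*$. It lies in $[0,1]^N$ and contains the simplex spanned by the origin and the single-link rate vectors. It therefore contains a known ball whose centre and radius have polynomial encoding length.

Computing $T^*(d)$ to a requested number of bits gives a weak membership oracle for $\mathcal R$. For a convex body with known inner and outer balls, a linear function can be maximized to a requested number of bits with polynomially many calls to such an oracle [5, Sec. 4.3]. Polynomially many scheduling instances, all with $K=6n+1$, thus decide the Subset Sum instance. Both assertions follow. ∎

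## VI. Conclusions

The requirement in [1] that the number of clusters be constant can be relaxed to $K=O(\log N)$ in two cases. For arbitrary monotone multi-cluster rates, this holds at any fixed relative error. For the ring network with Shannon rates and a fixed separation between the rings, it holds at arbitrary precision. In both cases, the lower bounds show that the dependence on $K$ must be exponential, in the oracle model and under ETH, respectively.

The constants in Theorem 3 are large, and we make no claim about its practical running time. We leave open whether $K$ can be removed from the exponent of $N$, at arbitrary precision, without the separation assumption or with several base stations.
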